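\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\te}{\mathsf{t}}
\newcommand{\st}{\mathsf{s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Deterministic Equivalent for\\
Weak-to-Strong Random Feature Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A student model trained on the predictions of a teacher can follow a better
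scaling law than the teacher. For random feature ridge regression, Wu, Chen,
Misiakiewicz and Mondelli derive this from their main theorem, a dimension-free
deterministic equivalent for the test error of the student. We give a short,
self-contained proof of that theorem. It rests on one resolvent estimate, proved
by one martingale, which is applied first to the random features and then to the
labeled samples. No earlier deterministic equivalent is used. We keep the
concentration assumption and the approximation rate, drop the polynomial lower
bounds on the ridge parameters, and obtain an error bound that is finite in
infinite dimension. The printed statement needs two corrections, one to a
subscript and one to the treatment of label noise. We show by examples that
neither can be omitted.
\end{abstract}

\section{Introduction}

In weak-to-strong generalization \cite{Burns}, a student outperforms the teacher
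that produced its training labels. Wu, Chen, Misiakiewicz and Mondelli
\cite{WCMM} study this effect when both models are fitted by random feature
ridge regression (RFRR). Their main technical result \cite[Theorem~2]{WCMM}
approximates the random test error of the student by an explicit function of the
feature spectrum. Their scaling laws are then computed from this function.

The proof in \cite{WCMM} expands the test error into several functionals of the
feature and data matrices. Some are covered by the deterministic equivalents of
\cite{MS,DLM}. Four asymmetric functionals and three cross terms are not. Each
of these requires its own leave-one-out computation of the mean and its own
bound on the fluctuations.

In this paper we show that one estimate is enough. The argument has three parts.

\begin{itemize}
\item We normalize a sample resolvent $Q$ so that its deterministic equivalent
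is the identity, and we approximate $Q$ and $QAQ$ \emph{in a single computation}
(Theorem~\ref{thm:res}). For this we run the interpolation of Cheng and
Montanari \cite{CM} with a formal perturbation whose square is zero. No
expectation of a resolvent is computed, and no stability analysis of a fixed
point is needed.

\item Two applications of this estimate describe all linear and quadratic forms
of an RFRR estimator (Theorem~\ref{thm:one}). In the second application the
label is an extra coordinate of the sample. Misspecification, noise and all
cross terms are then read off one column of $Q$.

\item The student test error follows by applying Theorem~\ref{thm:one} to the
student and then to the teacher (Theorem~\ref{thm:main}).
\end{itemize}

From outside the paper, the proof uses only textbook inequalities.

\section{Related work}

\paragraph{Weak-to-strong generalization.}
The model, the formula for the student error, and the plan of conditioning first
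on the teacher are from \cite{WCMM}. Other teacher--student random feature
models have since been analyzed through deterministic equivalents \cite{OP,ZN}.
We know of no other proof of \cite[Theorem~2]{WCMM}.

\paragraph{Deterministic equivalents.}
Dimension-free equivalents for a single regression were established in
\cite{CM} for ridge regression, in \cite{MS} for kernels, and in \cite{DLM} for
random features. The recent resolvent estimates of \cite{MM,SD} concern the
proportional regime.

\paragraph{Sources of the method.}
The process that trades population covariance for samples, one at a time and at
an adaptive rate, is due to Cheng and Montanari \cite[Section~7]{CM}. Obtaining
a product of two resolvents by differentiating a perturbed resolvent is
classical \cite{WCDS}; quantitative versions use Cauchy's formula \cite{Louart}.
Morisset, Durmus and Hardy \cite{MDH} stack labels with features to study linear
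and quadratic forms of a ridge estimator in the proportional regime. Our a
priori bound on the resolvent is the small-ball argument of Koltchinskii and
Mendelson \cite{KM}. What we add is to differentiate inside the martingale, and
to formulate the result so that it covers both layers of randomness in RFRR.

\section{Setting}\label{sec:setting}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and
$\|\cdot\|_1$ for the Frobenius and trace norms.

\paragraph{Random features.}
As in \cite{WCMM}, the feature map is
$\varphi(x;w)=\sum_{k=1}^d\xi_k\psi_k(w)\phi_k(x)$, where $d\le\infty$, the
systems $(\psi_k)$ and $(\phi_k)$ are orthonormal, and
$\xi_1\ge\xi_2\ge\dots>0$. The operator $\Sigma=\operatorname{diag}(\xi_k^2)$ has
finite trace. Put $g=(\phi_k(x))_k$, $\psi=(\psi_k(w))_k$ and
$f=\Sigma^{1/2}\psi$, so that $\varphi(x;w)=\ip fg$.

\begin{assumption}\label{ass}
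There is $\mathsf C_x>0$ such that, for $z\in\{g,\psi\}$, every trace class
$M\succeq0$ and every $u>0$,
\[
\P\big(|z^\top Mz-\Tr M|>u\|M\|_F\big)\le \mathsf C_xe^{-u/\mathsf C_x}.
\]
\end{assumption}

This is \cite[Assumption~1]{WCMM} for the matrix $\Sigma^{-1/2}M\Sigma^{-1/2}$.
(If $d=\infty$, truncate $M$ and pass to the limit.)

\paragraph{Ridge regression.}
Take independent copies $f_1,\dots,f_p$ of $f$ and $g_1,\dots,g_n$ of $g$. The
labels are $Y_i=\ip{g_i}\beta+\eps_i$, with $\beta\in\ell_2$ and independent
$\eps_i\sim\mathcal N(0,\tau^2)$. For $\lambda>0$, RFRR returns
$\hat\beta=p^{-1/2}\sum_j\hat a_jf_j$, where $\hat a$ minimizes
$\sum_i(Y_i-p^{-1/2}\sum_ja_j\ip{f_j}{g_i})^2+\lambda\|a\|^2$. Equivalently, with
$K=p^{-1}\sum_jf_jf_j^\top$,
\begin{equation}\label{eq:rfrr}
\hat\beta=\operatorname*{arg\,min}_{b\in\operatorname{range}K}\
\sum_{i=1}^n\big(Y_i-\ip{g_i}b\big)^2+\lambda\ip b{K^{-1}b}.
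\end{equation}
We write $\E_\eps$ and $\Cov_\eps$ for mean and covariance over the noise alone.

\paragraph{Teacher and student.}
The teacher $\beta_\te$ is the estimator \eqref{eq:rfrr} with parameters
$(n_\te,p_\te,\lambda_\te)$, target $\beta_*$ and noise level $\tau_\te$. The
student $\beta_\st$ is the estimator with parameters $(n_\st,p_\st,\lambda_\st)$,
fresh features and inputs, target $\beta_\te$ and no noise. Its test error is
$\cR=\|\beta_*-\beta_\st\|^2$. A subscript $\te$ or $\st$ on any quantity below
selects the corresponding parameters.

\paragraph{Fixed points.}
Let $\mu_1,\mu_2>0$ be the fixed points of \cite{DLM,WCMM}, and put
\[
S=\Sigma(\Sigma+\mu_2)^{-1},\qquad J=I-S,\qquad T=\Tr S .
\]
After the square roots are eliminated, their defining equations read
\begin{equation}\label{eq:fp}
p-T=p\mu_1/\mu_2,\qquad n-T=\lambda/\mu_1 .
\end{equation}
In particular $T<n\wedge p$ and $\lambda/n\le\mu_1\le\mu_2$.

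\paragraph{Functionals.}
For a bounded symmetric operator $A$, set
\[
\bar\chi(A)=\frac{\Tr(ASJ)}{p-\Tr S^2},\qquad
\Upsilon(A)=\frac{\Tr(AS^2)+\bar\chi\Tr(ASJ)}{n},\qquad
\bar\chi=\bar\chi(I),\quad \Upsilon=\Upsilon(I),
\]
\[
\cL(A)=SAS+\bar\chi(A)SJ+\frac{\Upsilon(A)}{1-\Upsilon}\big(J^2+\bar\chi SJ\big).
\]
Here $\bar\chi(A)$ is $\mu_2$ times the functional $\chi(A)$ of \cite{WCMM}. Since
$1-\bar\chi=(p-T)/(p-\Tr S^2)$, our $\Upsilon(A)$ coincides with theirs. The same
identity gives $0\le\bar\chi\le1$, and hence $0\le\Upsilon\le T/n$.

\paragraph{Approximation rate.}
For a constant $\eta\in(0,1/2)$, let $k_*=\lfloor\eta k\rfloor$ and
$\tail(k)=\sum_{j\ge k_*}\xi_j^2$. Define
\[
\rho=1+\frac{\tail(p)}{p\mu_1},\qquad
\tilde\rho=1+\frac{\tail(n)}{\lambda}\mathbf 1_{n_*\le p},\qquad
\cE=\frac{(\tilde\rho\log n)^{C_1}}{\sqrt n}
+\frac{(\tilde\rho\rho\log p)^{C_1}}{\sqrt p}.
\]
The factor $M_\Sigma$ of \cite{DLM,WCMM} satisfies
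$k\xi_{k_*}^2M_\Sigma(k)\ge\tail(k)$ for $k\ge3$. So, in their notation,
$\rho\le\rho_{p\mu_1}(p)$ and $\tilde\rho\le\tilde\rho_\lambda(n,p)$. Our theorems
therefore hold a fortiori with these larger parameters.

\section{Deterministic equivalents}\label{sec:results}

\subsection{A single regression}

We first describe one estimator. The arbitrary weight $A$ is what allows the
result to be iterated.

\begin{theorem}\label{thm:one}
There are absolute constants $C_0,C_1$ with the following property. Under
Assumption~\ref{ass}, for each $D>0$ there are $\eta\in(0,1/2)$ and $C_*$,
depending only on $D$ and $\mathsf C_x$, for which the condition
\begin{equation}\label{eq:hyp}
n,p\ge C_*,\qquad \tilde\rho^{\,C_0}\le n,\qquad \rho^{C_0}\le p
\end{equation}
implies the bounds below. Fix a vector $u$ and a bounded symmetric $A$, and let
$\nu^2=\|\beta\|^2+\tau^2$. With probability at least $1-(n\wedge p)^{-D}$,
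\begin{align}
|\ip u{\hat\beta-S\beta}|&\le C_*\cE\,\|u\|\,\nu,\label{eq:lin}\\
\Big|\ip{\hat\beta}{A\hat\beta}-\ip\beta{\cL(A)\beta}
-\tau^2\frac{\Upsilon(A)}{1-\Upsilon}\Big|&\le C_*\cE\,\|A\|\,\nu^2,\label{eq:quad}\\
\Big|\Tr\big(A\Cov_\eps\hat\beta\big)-\tau^2\frac{\Upsilon(A)}{1-\Upsilon}\Big|
&\le C_*\cE\,\tau^2\|A\|_1/n.\label{eq:var}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:one}.

\subsection{The student}

\begin{definition}[{\cite[Definition~2]{WCMM}}, in the present notation]
Let $\Lambda_0=\cL_\st(I)$ and $\Lambda=I-2S_\st S_\te+\cL_\te(\Lambda_0)$. The
deterministic equivalent of $\cR$ is
\[
\mathsf R_\st=\ip{\beta_*}{\Lambda\beta_*}
+\tau_\te^2\frac{\Upsilon_\te(\Lambda_0)}{1-\Upsilon_\te}.
\]
\end{definition}

The error in \cite{WCMM} is measured against $\widetilde\cR_\st=\cR_0+\Theta$, where
\[
\cR_0=\|\beta_\te\|\,\|\beta_*-\beta_\te\|+\|\beta_*\|^2(1\vee\|\Lambda_0\|),
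\qquad
\Theta=\frac{\Tr(\Lambda_0J_\te)}{n_\te(1-\Upsilon_\te)} .
\]

\begin{theorem}\label{thm:main}
With constants quantified as in Theorem~\ref{thm:one}, suppose that
Assumption~\ref{ass} holds and that teacher and student both satisfy
\eqref{eq:hyp}. For any $\beta_*\in\ell_2$ and $\tau_\te\ge0$, with probability at
least $1-\min(n_\te,p_\te,n_\st,p_\st)^{-D}$,
\begin{align}
|\cR-\mathsf R_\st|&\le C_*(\cE_\te+\cE_\st)
\big(\cR_0+\tau_\te^2(1\vee\|\Lambda_0\|)\big),\label{eq:mainA}\\
|\E_\eps\cR-\mathsf R_\st|&\le C_*(\cE_\te+\cE_\st)
\big(\E_\eps\cR_0+\tau_\te^2\Theta\big).\label{eq:mainB}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\paragraph{Discussion.}
The inequality printed in \cite[Theorem~2]{WCMM} is
$|\cR-\mathsf R_\st|\le C_*(\cE_\te+\cE_\st)\widetilde\cR_\st$. Read literally, it
fails for two separate reasons (Appendix~\ref{app:examples}).
Theorem~\ref{thm:main} corrects both.

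\emph{(i) The noise.} The constant in the printed inequality must be allowed to
depend on $\tau_\te/\|\beta_*\|$. With that dependence, the inequality follows from
\eqref{eq:mainA}, even with $\Theta$ deleted, because the last factor in
\eqref{eq:mainA} is at most $(1+\tau_\te^2/\|\beta_*\|^2)\cR_0$. The other natural
correction is to average over the noise, as \cite{DLM} does explicitly and the
proof in \cite{WCMM} does implicitly. This is \eqref{eq:mainB}, which is uniform
in $\beta_*$ and $\tau_\te$. The factor $\tau_\te^2$ in front of $\Theta$ makes both
sides homogeneous in $(\beta_*,\tau_\te)$.

\emph{(ii) A subscript.} In restating the rate of \cite{DLM}, the paper
\cite{WCMM} writes $\tilde\rho_{p\lambda/n}(n,p)$ where \cite{DLM} has
$\tilde\rho_\lambda(n,p)$. For $p\le n$ the former is the larger, so our theorem
holds with it too. For $p\gg n$ it can be too small, and the subscript $\lambda$
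has to be restored.

Theorem~\ref{thm:main} also gains in two respects. It does not need the
polynomial lower bounds on $\lambda_\te,\lambda_\st$ assumed in \cite{WCMM}. And
\eqref{eq:mainA} is informative when $d=\infty$. In that case $\Theta=\infty$,
because the eigenvalues of $\Lambda_0J_\te$ tend to
$\Upsilon_\st/(1-\Upsilon_\st)>0$.

\section{Conclusion}

Each round of RFRR acts on linear forms through $S$ and on quadratic forms
through $\cL$, and the student formula is the composition of two such rounds. Both
actions come from the same resolvent estimate. The formula $\mathsf R_\st$ is
unchanged, so the computation of scaling laws from it in \cite{WCMM} is
unaffected. We have not addressed the multiplicative error bound conjectured
there.

\appendix

\section*{Notation}

The letter $c$ denotes absolute constants, and $C$ denotes constants depending on
$D$ and $\mathsf C_x$. Both may change between occurrences. An event holds
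\emph{with high probability} (w.h.p.) if it fails with probability at most
$N^{-D}$, where $N$ is the smallest sample size or width involved. Since $D$ is
arbitrary, we may intersect a bounded number of such events. The constant $\eta$
is fixed in Lemma~\ref{lem:small}.

\section{Proof of Theorem~\ref{thm:main}: the student}\label{app:main}

\subsection{Conditioning on the teacher}

Let $\Phi(b)=\|\beta_*\|^2-2\ip{S_\st\beta_*}b+\ip b{\Lambda_0b}$. The triangle
inequality and $2\|\beta_\te\|\|\beta_*\|\le\|\beta_\te\|^2+\|\beta_*\|^2$ give
$\|\beta_\te\|^2\le2\cR_0$. Conditionally on $\beta_\te$, apply \eqref{eq:lin} and
\eqref{eq:quad} to the student with $u=\beta_*$ and $A=I$. W.h.p.,
\begin{equation}\label{eq:cond}
|\cR-\Phi(\beta_\te)|
\le C\cE_\st\big(\|\beta_*\|\|\beta_\te\|+\|\beta_\te\|^2\big)\le C\cE_\st\cR_0 .
\end{equation}

\subsection{The randomness of the teacher}

Apply the same two bounds to the teacher with $u=S_\st\beta_*$ and $A=\Lambda_0$.
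W.h.p.,
\begin{equation}\label{eq:teach}
|\Phi(\beta_\te)-\mathsf R_\st|
\le C\cE_\te\big(\|\beta_*\|^2+\tau_\te^2\big)(1\vee\|\Lambda_0\|).
\end{equation}
Adding \eqref{eq:cond} and \eqref{eq:teach} proves \eqref{eq:mainA}.

\subsection{Averaging over the noise}

This subsection and \eqref{eq:var} are needed only for \eqref{eq:mainB}. We may
assume $\tau_\te>0$ and $\Theta<\infty$, so that $\Lambda_0$ is trace class.

For fixed features and inputs, $Z=\cR-\Phi(\beta_\te)$ is a quadratic polynomial
in the Gaussian noise. Hypercontractivity \cite[Theorem~5.10]{Janson} gives
$\E_\eps Z^4\le81(\E_\eps Z^2)^2$. By the Paley--Zygmund inequality,
$|Z|\ge\frac12|\E_\eps Z|$ with $\P_\eps$-probability at least $1/144$. On the other
hand, use Markov's inequality twice. W.h.p.\ over features and inputs, each of
\eqref{eq:cond} and $\cR_0\le500\,\E_\eps\cR_0$ fails with $\P_\eps$-probability at
most $1/500$. The three events intersect, so
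$|\E_\eps Z|\le C\cE_\st\E_\eps\cR_0$.

Next, $\E_\eps\Phi(\beta_\te)=\Phi(\E_\eps\beta_\te)+\Tr(\Lambda_0\Cov_\eps\beta_\te)$,
and $\E_\eps\beta_\te$ is the teacher trained without noise. By \eqref{eq:teach}
with zero noise and by \eqref{eq:var}, w.h.p.
\[
|\E_\eps\Phi(\beta_\te)-\mathsf R_\st|
\le C\cE_\te\big(\E_\eps\cR_0+\tau_\te^2\Tr(\Lambda_0)/n_\te\big).
\]

It remains to bound the last term. Let $k\le2T_\te$ be the number of eigenvalues of
$S_\te$ above $1/2$, and let $\Pi$ project on the first $k$ coordinates. Then
$\Upsilon_\te(\Pi)\ge k/(4n_\te)$. By \eqref{eq:small} below, $\cE_\te$ is small, so
\eqref{eq:var} with $A=\Pi$ gives w.h.p.
\[
\tau_\te^2k/n_\te\le8\,\E_\eps\|\beta_\te\|^2\le16\,\E_\eps\cR_0 .
\]
The diagonal entries $\ell_j$ of $\Lambda_0$ satisfy
$\sum_{j>k}\ell_j\le2n_\te\Theta$. To treat $j\le k$, let $s_1\ge s_2\ge\cdots$ be the
eigenvalues of $S_\st$ and write
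\[
\ell_j=s_j\big(s_j+\bar\chi_\st(1-s_j)\big)
+\frac{\Upsilon_\st}{1-\Upsilon_\st}(1-s_j)\big(1-(1-\bar\chi_\st)s_j\big).
\]
The first summand lies in $[0,1]$, the second is nondecreasing in $j$, and
$\ell_j\le1/(1-\Upsilon_\st)$. There are three cases.
\begin{itemize}
\item If $d\ge2k$, then $\ell_j\le1+\ell_{j+k}$ for $j\le k$. So
$\sum_{j\le k}\ell_j\le k+2n_\te\Theta$.
\item If $n_\st\ge2d$, then $\Upsilon_\st\le1/2$. So $\sum_{j\le k}\ell_j\le2k$.
\item Otherwise $n_\st<4k\le8(n_\te\wedge p_\te)$, and
$\sum_{j\le k}\ell_j\le2\tilde\rho_\st k$ by \eqref{eq:gap} below. The extra factor
$\tilde\rho_\st$ is absorbed by doubling $C_1$, since
$\tilde\rho_\st x/\sqrt N\le x^2/\sqrt N+3\tilde\rho_\st^2/\sqrt{n_\st}$ for $x\ge0$ and
$N\in\{n_\te,p_\te\}$.
\end{itemize}
In each case \eqref{eq:mainB} follows. \qed

\section{The basic deterministic equivalent and the proof of
Theorem~\ref{thm:one}}\label{app:one}

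Call a random vector \emph{admissible} if it equals $Lz$, where $L$ is a fixed
Hilbert--Schmidt operator and $z$ is one of $\psi$, $g$ and $(g,\gamma)$. Here
$\gamma$ is an independent standard Gaussian variable. In the next theorem and in
Appendices~\ref{app:res} and~\ref{app:tech}, $S$ denotes the second moment of a
general admissible vector. For bounded $B$, put
\[
|B|_S=\min\{\|B\|_1,\ \|B\|\Tr S\}.
\]

\begin{theorem}\label{thm:res}
Let $y_1,\dots,y_n$, $n\ge2$, be i.i.d.\ admissible vectors with
$\E y_iy_i^\top=S\preceq I$. Suppose that $\varrho\ge1$ and $m$ satisfy
\begin{equation}\label{eq:H}
n/\varrho\le m\le n,\qquad
S\text{ has at most $3\eta n$ eigenvalues above }1-1/\varrho .
\end{equation}
Put $\delta=|n-m-\Tr S|/n$ and $r=\delta+n^{-1/2}\log^2n$, and assume
$C\varrho^cr\le1$ for suitable $C$ and $c$. Write $X\approx X'$ if, for each fixed
bounded $B$, w.h.p.\ $|\Tr B(X-X')|\le C\varrho^cr|B|_S$. Then
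\[
Q=\Big(I-S+\frac1m\sum_{i=1}^ny_iy_i^\top\Big)^{-1}
\]
exists w.h.p., and for each fixed symmetric $A$ with $\|A\|\le1$,
\begin{equation}\label{eq:res}
Q\approx I,\qquad QAQ\approx A+\frac{\Tr(AS)}{n-\Tr S^2}\,S .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:res}. The relation $\approx$ is preserved under
multiplication by fixed contractions on either side. So \eqref{eq:res} also gives
\begin{equation}\label{eq:res2}
(Q-I)A(Q-I)\approx\frac{\Tr(AS)}{n-\Tr S^2}\,S .
\end{equation}

\subsection{Preliminaries}

We turn to Theorem~\ref{thm:one}. By homogeneity, assume $\nu=1$ and
$\|u\|,\|A\|\le1$. We take $C_1$ to be a large absolute constant and $C_0=10C_1$.
If $\tilde\rho>1$, then $n\le Cp$. Hence \eqref{eq:hyp} gives
$\tilde\rho^{\,C_0}\le C(n\wedge p)$, and for $C_*$ large,
\begin{equation}\label{eq:small}
\cE\le(n\wedge p)^{-1/4}.
\end{equation}
This ensures the smallness condition in every use of Theorem~\ref{thm:res} below.

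For $k\in\{n,p\}$ we have $T\le k/2+\tail(k)/\mu_2$. By \eqref{eq:fp}, the choice
$k=p$ gives $p/2\le(p-T)\rho$. The choice $k=n$ gives
$n/2\le(n-T)(1+\tail(n)/\lambda)$. If $n_*>p$, we use $T<p<n/2$ instead. Thus
\begin{equation}\label{eq:gap}
p-T\ge\frac p{2\rho},\qquad 1-\Upsilon\ge\frac{n-T}n\ge\frac1{2\tilde\rho}.
\end{equation}
The two layers of randomness are linked by the operator $P=K(K+\mu_1)^{-1}$.

\subsection{The features}

Apply Theorem~\ref{thm:res} to the $p$ vectors $(\Sigma+\mu_2)^{-1/2}f_j$, whose
second moment is $S$. Take $m=p-T$, so that $\delta=0$. Since
$\tail(p)\le p\mu_2\rho$, at most $2p_*$ eigenvalues of $\Sigma$ exceed $C\rho\mu_2$.
With \eqref{eq:gap}, this gives \eqref{eq:H} for $\varrho=C\rho$.

By \eqref{eq:fp}, $Q^{-1}=J^{1/2}(I+K/\mu_1)J^{1/2}$, and therefore
\[
P=S-J^{1/2}(Q-I)J^{1/2}.
\]
Now $Q\approx I$ and \eqref{eq:res2}, applied to $J^{1/2}AJ^{1/2}$ and to $J$, give
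\begin{equation}\label{eq:P}
P\approx S,\qquad PAP\approx SAS+\bar\chi(A)SJ,\qquad
(I-P)^2\approx J^2+\bar\chi SJ .
\end{equation}
Here the error against a test operator $B$ is at most $Cr_F|B|_S$, with
$r_F=\rho^cp^{-1/2}\log^2p$. As $|I|_S\le T\le n$, the test $B=I$ shows that w.h.p.
\begin{equation}\label{eq:traces}
|\Tr P-T|+|\Tr P^2-n\Upsilon|+|\Tr(AP^2)-n\Upsilon(A)|\le Cnr_F .
\end{equation}

We also claim that w.h.p.
\begin{equation}\label{eq:count}
P\text{ has at most $2n_*$ eigenvalues above }1-1/(C\tilde\rho).
\end{equation}
If $n_*>p$, this holds because $\operatorname{rank}P\le p$. Otherwise, consider the
compression of $K$ to the coordinates $j\ge n_*$. By Lemma~\ref{lem:conc}, w.h.p.\
its trace is at most $2\tail(n)\le2n\mu_1\tilde\rho$. So it has at most $n_*$
eigenvalues above $C\tilde\rho\mu_1$. By interlacing, $K$ has at most $2n_*$ such
eigenvalues, which is \eqref{eq:count}.

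\subsection{The labeled samples}

Condition on features for which \eqref{eq:traces} and \eqref{eq:count} hold. From
now on $m=n-T$, and $O_*(x)$ denotes a quantity bounded by
$C\tilde\rho^{\,c}(r_F+n^{-1/2}\log^2n)\,x$. For $C_1$ large, this is at most $C\cE x$.

On the range of $K$ we have $\lambda K^{-1}=m(P^{-1}-I)$. Substituting
$b=P^{1/2}v$ in \eqref{eq:rfrr} gives
\begin{equation}\label{eq:hat}
\hat\beta=P^{1/2}H^{-1}\,\frac1m\sum_ix_iY_i,\qquad
x_i=P^{1/2}g_i,\qquad H=I-P+\frac1m\sum_ix_ix_i^\top .
\end{equation}
Append the residual label to each sample, setting
$y_i=(x_i,\ Y_i-\ip{g_i}{P\beta})$. These vectors are admissible, with second moment
\[
S'=\begin{pmatrix}P&P^{1/2}(I-P)\beta\\ \beta^\top(I-P)P^{1/2}&\omega^2\end{pmatrix},
\qquad \omega^2=\|(I-P)\beta\|^2+\tau^2\le1 .
\]
The quadratic form of $S'$ at $(v,s)$ is $\|P^{1/2}v+s(I-P)\beta\|^2+s^2\tau^2$. It
is at most $\|v\|^2+s^2$, because $P+(I-P)^2\preceq I$ and $\nu=1$. Hence
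$S'\preceq I$. Moreover $\Tr S'-\Tr P\in[0,1]$ and $\Tr S'^2-\Tr P^2\in[0,3]$.

By \eqref{eq:gap}, \eqref{eq:count} and interlacing, \eqref{eq:H} holds for $S'$
with $\varrho=C\tilde\rho$. By \eqref{eq:traces}, $\delta\le Cr_F+1/n$. So
Theorem~\ref{thm:res} applies to the $y_i$; call its resolvent $Q'$. The first block
row of $Q'^{-1}$ is
\[
\Big(H,\quad \frac1m\sum_ix_iY_i-HP^{1/2}\beta\Big).
\]
Let $e=(0,1)$, $q=\ip e{Q'e}$ and $U(v,s)=P^{1/2}v$. This row annihilates $Q'e$, so
\eqref{eq:hat} yields
\[
U(Q'-I)e=-q\,(\hat\beta-P\beta).
\]
We now use rank-one test operators. The relation $Q'\approx I$ gives $q=1+O_*(1)$.
It also gives $\ip w{\hat\beta-P\beta}=O_*(1)$ for $w=u$ and for $w=AP\beta$. The
relation \eqref{eq:res2} for the weight $U^\top AU$, tested against $ee^\top$, gives
\[
\ip{\hat\beta-P\beta}{A(\hat\beta-P\beta)}
=\frac{\Tr(AP^2)}{n-\Tr S'^2}\,\omega^2+O_*(1)
=\frac{\Upsilon(A)}{1-\Upsilon}\,\omega^2+O_*(1),
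\]
where we used \eqref{eq:gap} and \eqref{eq:traces}. Therefore, w.h.p.,
\[
\ip u{\hat\beta}=\ip u{P\beta}+O_*(1),\qquad
\ip{\hat\beta}{A\hat\beta}=\ip\beta{PAP\beta}
+\frac{\Upsilon(A)}{1-\Upsilon}\big(\ip\beta{(I-P)^2\beta}+\tau^2\big)+O_*(1).
\]
Testing \eqref{eq:P} against $\beta u^\top$ and $\beta\beta^\top$ proves \eqref{eq:lin}
and \eqref{eq:quad}.

For \eqref{eq:var}, note from \eqref{eq:hat} that
\[
\Cov_\eps\hat\beta=\frac{\tau^2}m\,P^{1/2}\big[H^{-1}-H^{-1}(I-P)H^{-1}\big]P^{1/2}.
\]
By Theorem~\ref{thm:res} for the vectors $x_i$, the bracket is
$\approx\frac{n-\Tr P}{n-\Tr P^2}P$. Testing against $P^{1/2}AP^{1/2}$ gives
\[
\Tr(A\Cov_\eps\hat\beta)=\tau^2\,\frac{n-\Tr P}m\cdot\frac{\Tr(AP^2)}{n-\Tr P^2}
+O_*(\tau^2\|A\|_1/n).
\]
Finally, test $P^2\approx S^2+\bar\chi SJ$ from \eqref{eq:P} against $A$ to get
$\Tr(AP^2)=n\Upsilon(A)+O_*(\|A\|_1)$. With \eqref{eq:gap} and \eqref{eq:traces}, this
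proves \eqref{eq:var}. \qed

\section{Proof of Theorem~\ref{thm:res}: one martingale}\label{app:res}

Here $\lesssim$ hides a factor $C\varrho^c$. The constants in the smallness
assumption are chosen last, so every quantity shown to be $\lesssim r$ is at most
$\kappa/4$, where $\kappa=\eta/\varrho$. In particular,
\begin{equation}\label{eq:den}
n-\Tr S^2\ge n-\Tr S\ge m-\delta n\ge n/(2\varrho).
\end{equation}
We may assume $|B|_S\le1$. For bounded $X$ and $X'$, we then have
\begin{equation}\label{eq:ideal}
\|S^{1/2}XBX'S^{1/2}\|_1\le\|X\|\,\|X'\| .
\end{equation}

\paragraph{The interpolation.}
We compute with expressions $X=X_0+\zeta X_1$, where $\zeta$ is a formal scalar with
$\zeta^2=0$. We call $X_0$ the constant part. If it is invertible, then
$X^{-1}=X_0^{-1}-\zeta X_0^{-1}X_1X_0^{-1}$. Each norm of $X$ is defined as the sum of
the norms of $X_0$ and $X_1$. Product inequalities such as \eqref{eq:ideal} remain
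valid, and so do the resolvent and Sherman--Morrison identities.

Let $\hat S_i=m^{-1}\sum_{j\le i}y_jy_j^\top$. Starting from $h_0=0$, define
\[
Q_i=(I+\zeta A-h_iS+\hat S_i)^{-1},\qquad
\theta_i=(m+\Tr SQ_i)^{-1},\qquad h_{i+1}=h_i+\theta_i .
\]
Put $a=\Tr(AS)/n\in[-1,1]$ and $\bar h=1+\zeta a$. Then $Q_0=I-\zeta A$ and
$|n\theta_0-\bar h|\le C\delta$. We shall see that $Q_i$ hardly moves against a fixed
test operator. Consequently $\theta_i$ stays near $\theta_0$, and $h_n$ is near
$\bar h$.

Call an index $i$ \emph{good} if
\begin{equation}\label{eq:good}
I-\tfrac inS+\hat S_i\succeq\kappa I
\qquad\text{and}\qquad |h_i-\tfrac in\bar h|\le\kappa/4 .
\end{equation}
Let $\sigma$ be the first index below $n$ that is not good, or $\sigma=n$ if there is
none. We run the recursion up to this stopping time.

\paragraph{One step.}
Let $i<\sigma$. The constant part of $Q_i^{-1}$ is $\succeq\frac34\kappa I$, so that of
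$\theta_i$ lies in $(0,1/m]\subset(0,\kappa/4]$. Hence
$N_i=(Q_i^{-1}-\theta_iS)^{-1}$ and $Q_{i+1}$ exist, and the constant parts of their
inverses are $\succeq\frac12\kappa I$. The formula for inverses gives
\[
|\theta_i|\lesssim1/n,\qquad \|Q_i\|+\|N_i\|+\|Q_{i+1}\|\lesssim1 .
\]
Write $y=y_{i+1}$ and $\theta_i'=(m+y^\top N_iy)^{-1}$. The Sherman--Morrison and
resolvent identities give
\[
Q_{i+1}=N_i-\theta_i'N_iyy^\top N_i,\qquad
N_i-Q_i=\theta_iQ_iSN_i=\theta_iN_iSN_i-\theta_i^2N_iSQ_iSN_i .
\]
Therefore, with $X_i=N_iBN_i$,
\begin{equation}\label{eq:step}
\Tr B(Q_{i+1}-Q_i)=\theta_i\big(\Tr SX_i-y^\top X_iy\big)
+(\theta_i-\theta_i')\,y^\top X_iy-\theta_i^2\Tr(BN_iSQ_iSN_i).
\end{equation}

\paragraph{Summing the steps.}
Set $\theta_iX_i$, $X_i$ and $N_i$ to zero for $i\ge\sigma$. These operators are
determined by $y_1,\dots,y_i$, so Lemma~\ref{lem:conc} applies to their
coefficients. We use \eqref{eq:ideal} and
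$\|S^{1/2}N_iS^{1/2}\|_F\le\|N_i\|\sqrt{\Tr S}\lesssim\sqrt n$. W.h.p., for all
$k\le\sigma$ and $i<\sigma$,
\[
\Big|\sum_{j<k}\theta_j\big(\Tr SX_j-y_{j+1}^\top X_jy_{j+1}\big)\Big|
\lesssim\frac{\log n}{\sqrt n},\qquad
|y^\top X_iy|\lesssim\log n,\qquad
|y^\top N_iy-\Tr SN_i|\lesssim\sqrt n\log n .
\]
The constant part of $m+y^\top N_iy$ is at least $m$, so the last bound gives
$|\theta_i'|\lesssim1/n$. Also
$|\Tr S(N_i-Q_i)|=|\theta_i\Tr(SQ_iSN_i)|\lesssim1$. Hence
\[
|\theta_i-\theta_i'|=\big|\theta_i\theta_i'\,(y^\top N_iy-\Tr SQ_i)\big|
\lesssim n^{-3/2}\log n .
\]
The last term of \eqref{eq:step} is $\lesssim n^{-2}$ by \eqref{eq:ideal}. Summing
\eqref{eq:step}, we obtain w.h.p.
\begin{equation}\label{eq:flat}
\max_{k\le\sigma}|\Tr B(Q_k-Q_0)|\lesssim n^{-1/2}\log^2n\le r .
\end{equation}

\paragraph{The process does not stop early.}
The bound \eqref{eq:flat} also holds for the test operator $S/n$. So for $k<\sigma$,
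\[
|\theta_k-\theta_0|=|\theta_k\theta_0\Tr S(Q_k-Q_0)|\lesssim r/n,
\qquad\text{and hence}\qquad |h_\sigma-\tfrac\sigma n\bar h|\lesssim r .
\]
Thus $\sigma$ satisfies the second condition in \eqref{eq:good}. By
Lemma~\ref{lem:small}, w.h.p.\ every index satisfies the first. It follows that
$\sigma=n$, that $|h_n-\bar h|\lesssim r$, and that $\|Q\|\le1/\kappa$.

\paragraph{Reading off the coefficients.}
Replacing $h_n$ by $\bar h$ in $Q_n$ gives
\[
\bar Q=\big(Q^{-1}+\zeta(A-aS)\big)^{-1}=Q-\zeta\,Q(A-aS)Q,\qquad
\bar Q-Q_n=(\bar h-h_n)\,\bar QSQ_n .
\]
By \eqref{eq:ideal} and \eqref{eq:flat}, $|\Tr B(\bar Q-Q_0)|\lesssim r$. Since
$Q_0=I-\zeta A$, the two coefficients of this estimate are
\[
Q\approx I,\qquad Q(A-aS)Q\approx A .
\]
For $A=S$, the second relation and \eqref{eq:den} give
$QSQ\approx\frac n{n-\Tr S^2}S$. Substituting this into the relation for general $A$
proves \eqref{eq:res}. \qed

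\section{Technical lemmas}\label{app:tech}

\begin{lemma}\label{lem:conc}
Let $y_1,\dots,y_n$ be i.i.d.\ admissible vectors with second moment $S$. Let $X_i$
be a bounded operator determined by $y_1,\dots,y_{i-1}$, with
$\|S^{1/2}X_iS^{1/2}\|_F\le b$ for a fixed $b$. Put $Z_i=y_i^\top X_iy_i-\Tr SX_i$.
Then w.h.p.
\[
\max_{i\le n}|Z_i|\le Cb\log n,\qquad
\max_{k\le n}\Big|\sum_{i\le k}Z_i\Big|\le Cb\sqrt n\log n .
\]
\end{lemma}

\begin{proof}
For any trace class $M$, the variable $z^\top Mz-\Tr M$ has sub-exponential norm at
most $C\|M\|_F$. For $z\in\{g,\psi\}$, apply Assumption~\ref{ass} to the positive and
negative parts of $(M+M^\top)/2$. For $z=(g,\gamma)$, the additional terms are a
multiple of $\gamma^2-1$ and a product $\gamma\ip vg$. Both factors of this product
are sub-Gaussian, the second by Assumption~\ref{ass} for $vv^\top$.

Now take $M=L^\top X_iL$, where $y_i=Lz_i$. Then
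$\|M\|_F=\|S^{1/2}X_iS^{1/2}\|_F\le b$. Given the past, $Z_i$ is therefore centered
with sub-exponential norm at most $Cb$. A union bound gives the first claim. It also
follows that $\E[e^{sZ_i}\mid y_1,\dots,y_{i-1}]\le e^{Cs^2b^2}$ for $|s|\le1/(Cb)$.
Markov's inequality with $s=\pm1/(Cb\sqrt n)$ and a union bound over $k$ give the
second claim.
\end{proof}

\begin{lemma}\label{lem:small}
There is $\eta\in(0,1/2)$, depending only on $\mathsf C_x$, with the following
property. Let $y_1,\dots,y_n$ be i.i.d.\ admissible vectors with second moment
$S\preceq I$. If \eqref{eq:H} holds and $\Tr S\le n$, then with probability at least
$1-e^{-\eta n}$,
\[
I-\frac inS+\frac1m\sum_{j\le i}y_jy_j^\top\succeq\frac\eta\varrho\,I
\qquad\text{for all }0\le i\le n .
\]
\end{lemma}

\begin{proof}
Let $k=\lceil n/2\rceil$. For $i<k$ the left side is $\succeq I/2$. For $i\ge k$, it
suffices to show $m^{-1}\sum_{j\le k}\ip{y_j}v^2\ge\eta$ on the set
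\[
V=\{v:\ \|v\|=1,\ \ip v{(I-S)v}\le\eta/\varrho\},
\]
which we may assume nonempty. For $v\in V$, the second moment of $\ip{y_1}v$ is at
least $1/2$. Its fourth moment is bounded in terms of $\mathsf C_x$, by the previous
proof. Let $F(x)=|x|\wedge1$. The Paley--Zygmund inequality gives
$\E F(\ip{y_1}v)\ge c_0$, with $c_0\in(0,1]$ depending only on $\mathsf C_x$. Set
$\eta=(c_0/32)^2$.

Let $\Pi$ be the spectral projection of $S$ above $1-1/\varrho$. It has rank at most
$3\eta n$, and $\|(I-\Pi)v\|^2\le\eta$ on $V$. Let $w=\sum_{j\le k}\pm y_j$, with
independent uniform signs. Then
\[
\E\sup_{v\in V}\ip wv\le\E\|\Pi w\|+\sqrt\eta\,\E\|w\|
\le\sqrt{3\eta nk}+\sqrt{\eta nk}\le4\sqrt\eta\,k .
\]
Define
\[
\Delta=\sup_{v\in V}\Big(\E F(\ip{y_1}v)-\frac1k\sum_{j\le k}F(\ip{y_j}v)\Big).
\]
As $F$ is $1$-Lipschitz, symmetrization and contraction \cite[Chapter~11]{BLM} give
$\E\Delta\le\frac2k\E\sup_V\ip wv\le c_0/4$. Changing one $y_j$ changes $\Delta$ by at
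most $1/k$. So the bounded differences inequality \cite[Theorem~6.2]{BLM} gives
$\P(\Delta>c_0/2)\le e^{-kc_0^2/8}\le e^{-\eta n}$. When $\Delta\le c_0/2$, every $v\in V$
satisfies
\[
\frac1m\sum_{j\le k}\ip{y_j}v^2
\ge\frac12\Big(\frac1k\sum_{j\le k}F(\ip{y_j}v)\Big)^2\ge\frac{c_0^2}8\ge\eta .
\qedhere
\]
\end{proof}

\section{Why the two corrections are needed}\label{app:examples}

These examples are not used in the proofs. In both, $n\to\infty$, the hypotheses
printed in \cite[Theorem~2]{WCMM} hold, and the printed rate tends to zero.
Eigenvalues and effective ranks with index above $d$ are read as zero.

\paragraph{The noise.}
Take $d=1$, $\varphi\equiv1$, $\beta_*=0$ and $\tau_\te=\lambda_\te=\lambda_\st=1$. Let
all sample sizes and widths equal $n$. Then $\beta_\te=\sum_i\eps_i/(n+1)$ and
$\beta_\st=n\beta_\te/(n+1)$. So $n\cR$ converges in law to $\chi_1^2$, while
$n\mathsf R_\st\to1$ and $n\widetilde\cR_\st=O_\P(1)$. The printed inequality fails
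with probability tending to one. Since $p=n$, the subscript plays no role here.

\paragraph{The subscript.}
Take $d=n$, $\Sigma=I$, standard Gaussian $g$ and $\psi$, and $\|\beta_*\|=\tau_\te=1$.
Let
\[
(n_\te,p_\te,\lambda_\te)=(n,n^8,n^{-5}),\qquad
(n_\st,p_\st,\lambda_\st)=(n^2,n^2,1).
\]
Since $p_\te\lambda_\te/n_\te=n^2$, all four printed parameters
$\rho_\te,\tilde\rho_\te,\rho_\st,\tilde\rho_\st$ are $O(\log n)$. By \eqref{eq:fp},
$\mu_{\te,2}\sim n^{-3}$, $1-\Upsilon_\te\asymp n^{-3}$ and $\Lambda_0=(1+o(1))I$. Hence
$\mathsf R_\st=\Omega(n^3)$ and $\Theta=O(1)$.

Let $G_\te$ and $G_\st$ be the input matrices. The fitted values of a ridge
regression have norm at most that of its labels. So
$\|G_\te\beta_\te\|\le\|Y\|=O_\P(\sqrt n)$ and $\|G_\st\beta_\st\|\le\|G_\st\beta_\te\|$.
The square Gaussian matrix $G_\te$ satisfies $\|G_\te^{-1}\|=O_\P(\sqrt n)$
\cite{Edelman}, and the $n^2\times n$ matrix $G_\st$ has condition number $O_\P(1)$.
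Thus $\cR$ and $\widetilde\cR_\st$ are $O_\P(n^2)$, and so are their noise averages.
The printed inequality again fails with probability tending to one, with or without
averaging over the noise.

\end{document}
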